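# Where to Look When the Axes Are Hidden: The Minimax Cost of Unknown Support for Rotation-Equivariant Learners on the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head is given the coordinate axes and has only to choose among them. A dense layer started from isotropic weights is not given the axes. We determine what this costs in the regression model of Anonymous (2026). The target is a bounded anisotropic Besov function of $k$ unknown coordinates out of $D$, with $k$ fixed and effective smoothness $\bar s>1/p$. The $n$ inputs have a density on the cube bounded above and below by constants, and the noise is Gaussian.

That paper separates one head from rules affine in the responses. We treat all rotation-equivariant rules. They include fully connected networks trained by gradient descent from a Gaussian first layer, and rotation-invariant kernel methods with label-dependent tuning, stopping and clipping. Their minimax risk over targets and designs has exact order
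$$n^{-2\bar s/(2\bar s+1)}+\psi(\min\{1,D/n\}).$$
Here $\psi(t)=t^2$ when the class has more than one $L^2$ derivative in every direction. As smoothness falls, $\psi$ passes through every power between $t^2$ and $t$ and ends at $t\log(e/t)$. At $D=n$ this risk stays bounded away from zero, while that of one head vanishes. The square arises because the faces of the cube reveal its axes to accuracy $D/n$ without labels.

Under the uniform design, the lower bound of order $\min\{1,(D/n)^2\}$ holds at each nonconstant $C^1$ target once $D\ge k+3$. We do not claim that an efficient algorithm attains the upper bound, and coordinatewise optimisers such as Adam are not covered.

## 1 Introduction

Choosing which coordinates matter presupposes knowing what the coordinates are. Positional attention has this knowledge built in, since each coordinate is a token. A fully connected network trained by gradient descent behaves identically in every orthonormal basis, so it must learn the basis from the data. We ask three questions. Does the advantage of one head survive against such learners? How large is it exactly? And what determines its size?

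We work in the model of Anonymous (2026). The target is $f(x)=g(x_S)$, where $S$ is an unknown set of $k$ coordinates and the profile $g$ lies in a ball of $B^s_{p,q}$. Put $\bar s=(\sum_a1/s_a)^{-1}$ and $\alpha=2\bar s/(2\bar s+1)$. Theorem 5.1 of that paper bounds the risk of exact least squares over a one-head class by a constant times
$$n^{-\alpha}\log^{3\alpha}(2n)+\frac{\log^2(2D)\,[\log^2(2n)+\log\log(e^eD)]}{n}.\tag{1}$$
Its lower bound shows that response-affine rules pay the factor $\binom Dk$. It does not cover feature learning, tuning on the labels, early stopping or clipping.

We allow all of these and assume only that the learner is equivariant under rotations. The answer depends on
$$\gamma:=s_{\min}\Big(1-\frac{(1/p-1/2)_+}{\bar s}\Big),$$
the $L^2$ smoothness of the class in its roughest direction. For $0<t\le1$ define
$$\psi(t):=\begin{cases}t^2,&\gamma>1,\\ t^2\log^{(1-2/q)_+}(e/t),&\gamma=1,\\ t^{2\gamma},&1/2\le\gamma<1,\\ t\log(e/t),&\gamma<1/2.\end{cases}$$
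For fixed $k$, $\bar s>1/p$ and design densities between fixed positive constants, Theorems 5.1 and 5.2 give
$$\inf_{\hat f\in\mathcal L_{\rm rot}}\ \sup_{P_X}\ \sup_{f\in\mathcal F}R(\hat f,f)\ \asymp\ n^{-\alpha}+\psi\big(\min\{1,D/n\}\big).\tag{2}$$
Here $\mathcal L_{\rm rot}$ is the class of equivariant rules, and the constants are free of $n$ and $D$. This answers the first two questions. The combinatorial factor disappears, and an additive cost polynomial in $D$ takes its place.

The third answer is geometric. Projected on a coordinate axis, the cube has width one, and in every other direction it is wider. Sample points near the faces therefore locate all the axes to accuracy $D/n$. Conversely, if all axes are tilted together at random by an angle $\varepsilon$, each input reveals only $O(\varepsilon)$ nats per axis under the uniform design. An axis has order $D$ degrees of freedom, so the uncertainty persists while $n\varepsilon\lesssim D$.

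At $D=n$, (1) tends to zero and (2) does not. Under the uniform design the failure also occurs at individual targets. In particular, when $n=o(D)$ no equivariant rule asymptotically beats the best constant predictor on any fixed bounded profile (Theorem 5.3).

Lower bounds from rotation equivariance go back to Ng (2004). The contributions here are:

1. the exact nonparametric rate (2) on the cube, whose symmetry differs from the learner's;
2. an equivariant estimator that beats the parameter-counting order $D/n$ in the selection term whenever $\gamma>1/2$;
3. lower bounds at individual targets that hold however long the learner trains.

Two restrictions should be kept in mind. Our estimator is a statistical construction with no useful bound on its running time. Also, the comparison with (1) concerns an exact minimiser over the attention class, so it does not show that a trained head succeeds.

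## 2 Related work

**The cost of unknown support.** For unrestricted estimators on sparse Hölder-type classes, Yang & Tokdar (2015) obtain an additive selection term of order $k\log(D/k)/n$. Anonymous (2026) proves (1), and a lower bound $\min\{1,(\binom Dk/n)^\beta\}$ with $0<\beta\le\alpha$ for response-affine rules. Neither that class nor ours contains the other. An ANOVA kernel at a fixed ridge level is affine but uses the axes, while a trained dense network is equivariant but not affine.

**Lower bounds from equivariance.** Ng (2004) shows that every rotation-equivariant classifier needs $\Omega(D)$ samples to learn a threshold of one coordinate, for a suitably chosen input law. Li et al. (2021) use equivariance to separate dense from convolutional networks. Warmuth et al. (2021) treat sparse targets on the rows of a Hadamard matrix, and Warmuth et al. (2025) obtain excess risk of order $D/n$ for a noisy sparse linear problem. Abbe & Boix-Adserà (2022) study noisy gradient descent when the symmetry preserves the input law. Latourelle-Vigeant & Misiakiewicz (2026) study multi-index models under spherical symmetry.

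We borrow from this literature the reduction to a randomly rotated problem. Its input laws are typically invariant or constructed for the bound. On the cube the inputs carry information about the rotation, and measuring that information is the main task. Theorem 5.1 shows that the order $D/n$ does not carry over.

**Learning a cube.** Frieze et al. (1996) and Nguyen & Regev (2006) recover a linear image of the cube from samples. Auddy & Yuan (2025) obtain the rate $\sqrt{D/n}$ for high-dimensional independent component analysis under moment conditions. Finding bounded sources by minimising a range or a maximum is an idea from signal processing (Pham, 2000; Erdogan, 2006), and our estimator uses it. In fixed dimension, the rate $1/n$ at a jump of the density is classical (Ibragimov & Has'minskii, 1981). We need its dependence on $D$, without logarithms, and a converse for prediction.

## 3 The task, the target class and the equivariant comparator

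The model is that of Anonymous (2026), with the cube translated to $Q_D=[-\frac12,\frac12]^D$.

**Assumption 3.1** (Standing hypotheses)**.** The integer $k\ge1$ is fixed and $D\ge2k$. The parameters $p,q\in[1,\infty]$ and $s\in(0,\infty)^k$ satisfy $\bar s>1/p$. The numbers $F,F_\infty,\sigma>0$ and $0<c_-\le1\le c_+$ are fixed.

With $r=\lfloor s_{\max}\rfloor+1$, the Besov norm on $Q_k$ is
$$\|g\|_{B^s_{p,q}}=\|g\|_p+\Big\|\Big(2^v\sup_{|h_a|\le2^{-v/s_a}}\|\Delta_h^rg\|_p\Big)_{v\ge0}\Big\|_{\ell^q},$$
where differences that leave the cube are set to zero.

**Definition 3.2** (Targets and data)**.** Let
$$\mathcal G=\{g:\|g\|_{B^s_{p,q}}\le F,\ \|g\|_\infty\le F_\infty\},\qquad \mathcal F=\{x\mapsto g(x_S):g\in\mathcal G,\ |S|=k\},$$
with $S$ listed in increasing order. A design $P_X$ is *admissible* if its density on $Q_D$ lies in $[c_-,c_+]$. We observe $n$ i.i.d. pairs with $x_i\sim P_X$ and $y_i=f(x_i)+\xi_i$, where $\xi_i\sim N(0,\sigma^2)$ is independent of $x_i$. The risk is $R(\hat f,f)=\mathbb E\|\hat f-f\|^2_{L^2(P_X)}$.

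**Definition 3.3** (Equivariant rules)**.** A rule is a measurable map $\hat f(x;X,y,\omega)$, defined for all inputs in $\mathbb R^D$, where $\omega$ is independent randomness. It belongs to $\mathcal L_{\rm rot}$ if
$$\hat f(Ux;UX,y,\omega)\overset{d}{=}\hat f(x;X,y,\omega)$$
for all $(x,X,y)$ and every orthogonal $U$ with $U\mathbf 1=\mathbf 1$.

Restricting to $U\mathbf 1=\mathbf 1$ enlarges the class. It also makes the definition independent of whether the learner centres its inputs.

The main example is a network that reads its input through $Wx$, with $W$ initialised independently of the other parameters by i.i.d. centred Gaussians. Train it by gradient descent or SGD, with any loss, momentum and weight decay. Rotating the inputs by $U$ and replacing the initial $W$ by $WU^\top$ replaces each later $W$ by $WU^\top$. All other parameters and all predictions stay the same. Since $WU^\top\overset d=W$ at initialisation, the rule is equivariant.

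Kernel methods that see the inputs only through inner products are equivariant too. In both examples, clipping preserves equivariance, as does choosing hyperparameters or a stopping time from training or validation losses.

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed parameters of Assumption 3.1. Throughout, $t:=\min\{1,D/n\}$.

## 4 An estimator that finds the axes

Lemma B.1 extends the profiles to $\mathbb R^k$. It also provides a finite set $\mathcal G_\eta$ approximating each of them uniformly within $\eta$.

**Definition 4.1** (The estimator)**.** If $D\ge n$, return zero. Otherwise proceed as follows.

0. Apply one Haar-random orthogonal matrix to all training and test inputs.

1. Form a list $\mathcal U$ of directions. If $\gamma\ge1/2$, start from
$$\mathcal K=\{u:\|u\|=1,\ |\langle u,x_i\rangle|\le\tfrac12\text{ for all }i\le\lfloor n/2\rfloor\}.\tag{3}$$
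Repeatedly select the lexicographically first remaining point and delete the open ball of radius $1/2$ around it. Stop after $2D$ selections or when nothing remains. If $\gamma<1/2$, take instead a fixed $\delta$-net of the unit sphere with at most $(3/\delta)^D$ points, where $\delta=t^{1/(2\gamma)}/(2\sqrt k)$.

2. The candidates are zero and the functions $\phi(\langle u_1,x\rangle,\dots,\langle u_k,x\rangle)$, clipped to $[-F_\infty,F_\infty]$. Here $u_a\in\mathcal U$, $\phi\in\mathcal G_\eta$ and $\eta=n^{-\alpha/2}$.

3. Return a least-squares candidate on the observations $i>\lfloor n/2\rfloor$.

By invariance of Haar measure, step 0 makes this rule equivariant under the full orthogonal group.

## 5 Main results: the cost of unknown support without the axes

### 5.1 What one equivariant rule pays

**Theorem 5.1** (Upper bound)**.** *Under Assumption 3.1, for every $n\ge1$ and every admissible design, the estimator of Definition 4.1 satisfies*
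$$\sup_{f\in\mathcal F}R(\hat f,f)\le C\big(n^{-\alpha}+\psi(t)\big).$$

### 5.2 How the faces reveal the axes

Suppose $u$ makes a small angle $\rho$ with an axis. About $n\rho$ sample points lie within $c\rho$ of the corresponding face. Each violates the constraint in (3) with constant probability. Order $D$ such points exclude all directions of tilt simultaneously, so $\mathcal K$ lies within $O(D/n)$ of the signed axes (Lemma C.1).

An angular error $t$ changes a profile by order $t^{\min\{\gamma,1\}}$ in $L^2$, with a logarithmic correction at $\gamma=1$. This accounts for the first three branches of $\psi$. For $\gamma<1/2$, searching the sphere with the labels is cheaper.

### 5.3 What every equivariant rule pays

**Theorem 5.2** (Lower bound)**.** *Under Assumption 3.1 and the uniform design, for every $n\ge1$ and every $\hat f\in\mathcal L_{\rm rot}$,*
$$\sup_{f\in\mathcal F}R(\hat f,f)\ge c\big(n^{-\alpha}+\psi(t)\big).$$
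*The same holds under every admissible design if $n\le D^2$, or $p\ge2$, or $\gamma\ge1$.*

The uniform design is always admissible, so (2) follows. The next result involves no supremum over targets, and the rule may be designed with knowledge of $g$.

**Theorem 5.3** (Individual targets)**.** *Let the design be uniform, let $\hat f\in\mathcal L_{\rm rot}$, and let $f(x)=g(x_S)$ for any support $S$ of size $k$.*

*(a) If $g\in C^1(Q_k)$ is nonconstant and $D\ge k+3$, then $R(\hat f,f)\ge c_g\min\{1,(D/n)^2\}$, where $c_g>0$ depends only on $g,k,\sigma$.*

*(b) If $g$ is bounded and measurable and $1\le n\le D$, then, with an absolute constant $C$,*
$$R(\hat f,f)\ge\operatorname{Var}f(x)-C\|g\|_\infty^2\,\frac{kn}{D}\log\frac{eD}{n}.$$

### 5.4 Why no equivariant rule does better

Rotating all inputs leaves the risk of an equivariant rule unchanged. We use a random rotation of angle $\varepsilon\asymp t$ built from order $D$ independent Gaussian rows, one for each of order $D$ disjoint supports. The rotated sample carries $O(D^2)$ nats about the rotation, hence $O(D)$ about a typical row. Accurate predictions at enough test points would determine that row too precisely.

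The case $p<2$ needs a further idea. Its hardest targets are narrow spikes, so the test points must be concentrated on the spike. Doing so would single out one row and invalidate the averaging over rows. We therefore concentrate the test points in every candidate support at once, at independent random locations. Each test point is still marginally uniform, and no row is singled out (Proposition D.3).

**Comparing the guarantees.** Let $D=\lfloor n^\lambda\rfloor$ with $\lambda>0$ fixed, and put $\varrho=\min\{2,\max\{1,2\gamma\}\}$. If $\lambda<1-\alpha/\varrho$, then (2) has the known-support order $n^{-\alpha}$. If $\lambda>1-\alpha/\varrho$, then (2) exceeds the attention bound (1) by a power of $n$. For $\gamma\ge1$ the threshold is
$$\lambda=\frac{\bar s+1}{2\bar s+1}>\frac12 .$$

## 6 What this does and does not say about attention

The separation of Anonymous (2026) at $D=n$ holds against every rule in $\mathcal L_{\rm rot}$, including dense networks that learn features. Theorem 5.1 marks its limit: no argument using equivariance alone can give a lower bound of larger order than (2).

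The advantage comes from access to the axes. Direct support search and $\ell^1$ penalties have that access too, as do coordinatewise optimisers. The linear bottleneck in Appendix J of Anonymous (2026) is not covered as run, because it uses Adam and a non-isotropic initialisation. It is covered with Gaussian initialisation and gradient descent.

The improvement over $D/n$ uses the jump of the design density at the faces, which the model guarantees. We make no claim for densities that vanish there, or for growing $k$. Whether gradient descent, or any polynomial-time equivariant rule, attains (2) is left open.

## Reproducibility statement

The appendix states the imported results and proves the three theorems. The bound (1) is used only for comparison. There are no experiments.

## A Imported statements

**(A1) Marginals of the cube.** Let $x$ be uniform on $Q_D$ and $\|u\|=1$. The density of $\langle u,x\rangle$ is at most $\sqrt2$ (Ball, 1986). It is symmetric and unimodal. By Khinchin's theorem, $\langle u,x\rangle\overset d=VY_0$ with $Y_0$ uniform on $Q_1$ and $V\ge0$ independent of $Y_0$ (Dharmadhikari & Joag-Dev, 1988).

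**(A2) VC bounds.** For $m$ i.i.d. points and a class of sets of VC dimension $v$, one has $\mathbb E\sup|P_m-P|\le C\sqrt{v/m}$ (Vershynin, 2018). The probability that some set of probability at least $p_0$ contains no sample point is at most $e^{Cv-cm}$, with $C,c$ depending only on $p_0$ (Blumer et al., 1989). Half-spaces, slabs and their complements in $\mathbb R^d$ have VC dimension $O(d)$.

**(A3) Finite-class least squares.** If the target and all members of a finite class $\mathcal T$ are bounded by $F_\infty$, least squares on $m$ observations has risk at most
$$C\Big(\min_{T\in\mathcal T}\|T-f\|^2_{L^2(P_X)}+\frac{\log(3|\mathcal T|)}m\Big)$$
(Schmidt-Hieber, 2020, Lemma 4).

**(A4) Spline expansion** (Suzuki & Nitanda, 2021, Lemma 2)**.** Fix a cardinal B-spline $M\in C^2$ of sufficiently high order. Every $g\in\mathcal G$ equals $\sum_{l\ge0}g_l$ almost everywhere on the cube, where
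$$g_l(v)=\sum_j\beta_{l,j}\prod_{a\le k}M\big(2^{\lfloor ls_{\min}/s_a\rfloor}(v_a+\tfrac12)-j_a\big).$$
Level $l$ has $N_l\asymp2^{ls_{\min}/\bar s}$ terms, with $N_l$ nondecreasing. The numbers $b_l=2^{ls_{\min}}N_l^{-1/p}\|\beta_l\|_p$ satisfy $\|b\|_{\ell^q}\le C$.

**(A5) Covering $\ell^p$ balls** (Schütt, 1984)**.** The unit ball of $\ell_p^N$ has an $\ell^\infty$-net of at most $2^j$ points. Its radius is $C(\log(eN/j)/j)^{1/p}$ for $0<j\le N$, and $C2^{-j/N}N^{-1/p}$ for $j\ge N$.

We write $\mathsf h$ for differential entropy and $I$ for mutual information. For independent $\zeta_1,\dots,\zeta_d$, the chain rule gives
$$\sum_jI(\zeta_j;T)\le I(\zeta_1,\dots,\zeta_d;T).\tag{4}$$
Our use of (4) follows the direct-sum method of information complexity (Bar-Yossef et al., 2004).

## B The target class

Put $\Omega=\psi$ if $\gamma\ge1/2$, and $\Omega(\delta)=\delta^{2\gamma}$ otherwise. This function is increasing on $(0,1]$, and $\Omega(\delta)/\delta^2$ is nonincreasing.

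**Lemma B.1** (Nets and tilts)**.** *Every $g\in\mathcal G$ agrees almost everywhere on $Q_k$ with a continuous function on $\mathbb R^k$, again written $g$, such that the following hold.*

*(a) For $0<\eta\le1$, these extensions have a uniform $\eta$-net $\mathcal G_\eta$ with $\log|\mathcal G_\eta|\le C\eta^{-1/\bar s}$.*

*(b) Let $S=\{i_1<\dots<i_k\}$, and let row $a$ of $V\in\mathbb R^{k\times D}$ be within $\delta\le1/(2\sqrt k)$ of $e_{i_a}$ for each $a$. Then*
$$\int_{Q_D}\big(g(Vx)-g(x_S)\big)^2dx\le C\,\Omega(\delta).$$

*Proof.* The splines at one level have bounded overlap, so
$$\|g_l\|_\infty\le C\|\beta_l\|_\infty\le C2^{-ls_{\min}(1-1/(p\bar s))}.$$
Since $p\bar s>1$, the series in (A4) converges uniformly on $\mathbb R^k$ and defines the extension.

(a) This is the classical allocation of bits to levels. Choose $K$ with $2^{-Ks_{\min}}\asymp\eta$. Apply (A5) at level $l$ with
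$$j_l=N_l\big(1+(s_{\min}+1)(K-l)\big)\quad(l\le K),\qquad j_l=N_K(l-K)^{-2}\quad(l>K),$$
using the zero vector when $j_l<1$. Then $\sum_lj_l\le CN_K$. The uniform error at level $l$ is at most $C2^{-Ks_{\min}}$ times $2^{l-K}$ in the first range, and times $(l-K)^{3/p}2^{-c(l-K)}$ in the second. Both factors are summable.

(b) Let $V_0x=x_S$ and $V_\lambda=(1-\lambda)V_0+\lambda V$ for $0\le\lambda\le1$. The columns of $V_\lambda$ indexed by $S$ form a matrix within $1/2$ of the identity in operator norm. Hence, for uniform $x$, the density of $V_\lambda x$ given $x_{S^c}$ is at most $2^k$. Moreover,
$$\|Vx-x_S\|\le\rho:=k\delta/2+\|V_{S^c}x_{S^c}\|,\qquad\mathbb E\rho^2\le C\delta^2.$$
Condition on $x_{S^c}$. Either bounding the two terms separately or integrating the gradient along $V_\lambda x$ gives
$$\|\phi(Vx)-\phi(x_S)\|_{L^2(Q_D)}\le C\min\{\|\phi\|_{L^2(\mathbb R^k)},\ \delta\|\nabla\phi\|_{L^2(\mathbb R^k)}\},\tag{5}$$
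where the second bound requires $\phi\in C^1$.

Bounded overlap and $\|\beta_l\|_2\le N_l^{(1/2-1/p)_+}\|\beta_l\|_p$ give
$$\|\nabla^jg_l\|_2\le Cb_l2^{l(j-\gamma)},\qquad j=0,1,2.$$
Choose $K$ with $2^K\asymp1/\delta$. The levels above $K$ have total $L^2$ norm at most $C\delta^\gamma$. If $\gamma\ne1$, the triangle inequality gives $\delta\|\nabla\sum_{l\le K}g_l\|_2\le C\delta^{\min\{\gamma,1\}}$.

If $\gamma=1$, integration by parts gives $|\langle\nabla g_l,\nabla g_{l'}\rangle|\le Cb_lb_{l'}2^{-|l-l'|}$. Thus
$$\Big\|\nabla\sum_{l\le K}g_l\Big\|_2^2\le C\sum_{l\le K}b_l^2\le C(K+1)^{(1-2/q)_+}.$$
Apply (5) to the high and low levels separately. ∎

For the lower bound, call a smooth function $u$ on $Q_k$ a *level-$l$ block* if
$$\|\partial^\nu u\|_p\le C2^{-l}\prod_a2^{l\nu_a/s_a}\quad(|\nu|\le r),\qquad\|u\|_\infty\le C2^{-l(1-1/(p\bar s))}.$$

**Lemma B.2** (Membership)**.** *There is $c_0>0$ such that a finite sum $\sum_lb_lu_l$ of level-$l$ blocks lies in $\mathcal G$ whenever $\|b\|_{\ell^q}\le c_0$.*

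*Proof.* For $|h_a|\le2^{-v/s_a}$,
$$\|\Delta_h^ru_l\|_p\le\min\{2^r\|u_l\|_p,\ \|(h\cdot\nabla)^ru_l\|_p\}\le C2^{-l}\min\{1,2^{-(v-l)r/s_{\max}}\}.$$
Since $r>s_{\max}$, term $v$ of the Besov seminorm is at most $C\sum_l|b_l|2^{-c|v-l|}$. Young's inequality bounds its $\ell^q$ norm by $C\|b\|_{\ell^q}$. The $L^p$ and sup norms are bounded by geometric series. ∎

## C Proof of Theorem 5.1

Step 0 preserves distances and inner products, so we describe $\mathcal K$ and $\mathcal U$ in the original coordinates. The set $\mathcal K$ contains every $\pm e_a$. Let $\Delta$ be the largest distance from a point of $\mathcal K$ to $\{\pm e_a:a\le D\}$.

**Lemma C.1** (The faces locate the axes)**.** *For $D<n$ and $\eta>0$, one has $\mathbb P(\Delta>\eta)\le e^{CD-cn\eta}$. Consequently $\mathbb E\Delta^2\le C(D/n)^2$.*

*Proof.* We may assume $\eta\le2$. For a unit vector $u$ put $\rho=(1-\|u\|_\infty^2)^{1/2}$. Its distance to the signed axes is at most $\sqrt2\rho$, so it suffices to exclude all $u$ with $\rho\ge\eta/2$.

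**Step 1 (directions with $\rho>1/8$).** Let $x$ be uniform, write $Y=\langle u,x\rangle\overset d=VY_0$ as in (A1), and put $W=V^2-1$. We have
$$\mathbb EY^2=\tfrac1{12},\qquad\mathbb EY^4=\tfrac1{48}-\tfrac1{120}\sum_au_a^4,\qquad\mathbb EY^8\le C.$$
Therefore
$$\mathbb EW=0,\qquad\mathbb EW^2=\tfrac23\Big(1-\sum_au_a^4\Big)\ge\tfrac23\rho^2,\qquad\mathbb EW^4\le C.$$
Hölder's inequality $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$ now gives $\mathbb EW_+=\frac12\mathbb E|W|\ge c$. Since $W_+=(1-1/V)_+(V^2+V)$, Cauchy–Schwarz gives
$$\mathbb P(|Y|>\tfrac12)=\mathbb E(1-1/V)_+\ge c .$$
Under $P_X$ this probability is at least $c\,c_-$. By (A2), all these directions are excluded except with probability $e^{CD-cn}$.

**Step 2 (directions with $\eta/2\le\rho\le1/8$).** Up to sign, $u=\sqrt{1-\rho^2}\,e_a+\rho v$ for a unit vector $v\perp e_a$. A point with $x_a>\frac12-\frac\eta{32}$ and $\langle v,x\rangle\ge\frac18$ satisfies
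$$\langle u,x\rangle\ge x_a-\frac{\rho^2}2+\frac\rho8>\frac12,$$
so it excludes $u$. By (A1), the event $\langle v,x\rangle\ge\frac18$ has probability at least $c_-/(4c_+)$ given $x_a>\frac12-\frac\eta{32}$.

The number $m_a$ of sample points in this slab is binomial with mean at least $cn\eta$. Apply (A2) conditionally on $m_a$. The probability that some $v$ is missed is at most $\mathbb Ee^{CD-cm_a}\le e^{CD-c'n\eta}$.

A union bound over $a$ proves the tail estimate, and integrating it gives the moment bound. ∎

*Proof of Theorem 5.1.* If $D\ge n$, the risk is at most $F_\infty^2$ and $\psi(t)=1$. Suppose $D<n$.

First let $\gamma\ge1/2$. If $\Delta\le1/(5\sqrt k)$, then $\mathcal K$ consists of $2D$ clusters of diameter less than $1/2$, at mutual distances greater than $1/2$. The list $\mathcal U$ contains one point from each. By Lemma B.1, some candidate has squared error at most $C(n^{-\alpha}+\Omega(\Delta))$. For larger $\Delta$, the zero candidate has squared error at most $F_\infty^2\le C\Omega(\Delta\wedge1)$.

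The logarithm of the number of candidates is at most $k\log(2D)+Cn^{1-\alpha}\le C'n^{1-\alpha}$. Apply (A3) conditionally on step 0 and the first half of the sample. This gives
$$R(\hat f,f)\le Cn^{-\alpha}+C\,\mathbb E\,\Omega(\Delta\wedge1)\le Cn^{-\alpha}+C\,\Omega(t)\,\mathbb E\max\{1,\Delta^2/t^2\},$$
and Lemma C.1 bounds the last expectation by a constant.

If $\gamma<1/2$, the sphere net gives approximation error $C(n^{-\alpha}+\delta^{2\gamma})\le C(n^{-\alpha}+t)$. The logarithm of the number of candidates is at most $Cn^{1-\alpha}+CD\log(e/t)$. Again (A3) applies. ∎

## D Proof of Theorem 5.2

### D.1 A random rotation

In Sections D.1 and D.2 we assume:
$$D\ge k+3,\quad\text{and either the design is uniform or }n\le D^2.\tag{6}$$
For a small constant $\varepsilon_0$ put $\varepsilon=1/\lceil1/(\varepsilon_0t)\rceil$. Then $\varepsilon\le\varepsilon_0$, $n\varepsilon\le D$ and $\varepsilon\asymp t$. Fix $a_*\in[k]$ and write $\partial$ for the derivative of a profile in direction $a_*$.

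Let $d=\lfloor D/(k+3)\rfloor$, so that $d\asymp D$. Choose disjoint supports $S_1,\dots,S_d$, and let $a_j$ be the $a_*$-th smallest element of $S_j$. Choose $3d$ further distinct indices $a'_j,b_j,b'_j$ outside these supports. Call these $4d$ coordinates *moved*.

Let $E_1,E_2\in\mathbb R^{D\times d}$ have columns $(e_{a_j}-e_{a'_j})/\sqrt2$ and $(e_{b_j}-e_{b'_j})/\sqrt2$. Let $Z$ be a $d\times d$ matrix with independent rows $\zeta_j\sim N(0,I_d/d)$, independent of the data. Define
$$A=E_1ZE_2^\top-E_2Z^\top E_1^\top,\qquad U=e^{\varepsilon A}.$$
Then $U$ is orthogonal and fixes $\mathbf 1$ and every unmoved coordinate. The spectral theorem for the skew-symmetric matrix $A$ gives
$$\|(U^{\pm1}-I)v\|\le\varepsilon\|Av\|,\qquad\|(U-I-\varepsilon A)v\|\le\tfrac{\varepsilon^2}2\|A^2v\|.\tag{7}$$
Direct calculation gives
$$Ae_{a_j}=-\frac{E_2\zeta_j}{\sqrt2},\qquad\mathbb E\|Ae_a\|^2\le\frac12\ \text{ for all }a,\qquad\mathbb E\|A^2e_{a_j}\|^2=1+\frac1{2d}.\tag{8}$$
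Also $\mathbb E\|A\|=\mathbb E\|Z\|\le2$ (Vershynin, 2018).

**Lemma D.1** (Information in one input)**.** *If $x$ is independent of $Z$ and has density at most $c_+$ on $Q_D$, then $I(Z;Ux)\le3c_+D\varepsilon+\log c_+$.*

*Proof.* Put $w=Ux$ and $\chi_a=\sum_{b\ne a}U_{ab}x_b$. Then $|w_a|\le|x_a|+|\chi_a|$. Under the uniform law, $x_a$ and $\chi_a$ are independent. Integrating over $x_a$ and using (7) and (8),
$$\mathbb E(|w_a|-\tfrac12)_+\le c_+\mathbb E_{\rm unif}\chi_a^2\le c_+\varepsilon^2/24 .$$
Compare the law of $w_a$ with the density $(1+2\varepsilon)^{-1}\exp(-(|w|-\frac12)_+/\varepsilon)$. Nonnegativity of relative entropy gives
$$\mathsf h(w_a)\le\log(1+2\varepsilon)+c_+\varepsilon/24\le3c_+\varepsilon .$$
Finally, $\mathsf h(w)\le\sum_a\mathsf h(w_a)$ and $\mathsf h(w\mid Z)=\mathsf h(x)\ge-\log c_+$. ∎

For uniform $x$ we may take $c_+=1$. The rotated training inputs are independent given $Z$, so (6) implies
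$$I(Z;UX)\le Cd^2.\tag{9}$$

**Lemma D.2** (Fano's inequality for a row)**.** *If $\zeta\sim N(0,I_d/d)$ and $\mathbb P(\|\hat\zeta-\zeta\|\le\rho)\ge1/2$, then $\rho\ge\frac17\exp(-2I(\zeta;\hat\zeta)/d)$.*

*Proof.* The density of $\zeta$ is at most $(d/2\pi)^{d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Under the product of the marginals, the event therefore has probability at most $(\sqrt e\rho)^d$. If $\sqrt e\rho\ge1$ there is nothing to prove. Otherwise, data processing gives $I(\zeta;\hat\zeta)\ge\frac d2\log\frac1{\sqrt e\rho}-\log2$. Rearranging proves the claim. ∎

### D.2 Prediction on a short segment

Divide $Q_1$ into $1/\varepsilon$ equal intervals. A *segment* $\theta\subset Q_k$ is obtained by letting coordinate $a_*$ range over one interval and fixing the others. A random segment is the one containing a uniform point of $Q_k$.

For the target $f_j(x)=g(x_{S_j})$, let $\mathrm{mse}_j(\theta)$ be the rule's mean squared error at a test point uniform on $\{x:x_{S_j}\in\theta\}$. Then
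$$R(\hat f,f_j)\ge c_-\,\mathbb E_\theta\,\mathrm{mse}_j(\theta).\tag{10}$$

**Proposition D.3.** *For every $\eta\in(0,1)$ there are $c_\eta,\varepsilon_\eta>0$ with the following property. If $\varepsilon_0\le\varepsilon_\eta$, there is a set $\mathcal E$ of pairs $(j,\theta)$, of probability at least $1-\eta$ for a uniform $j$ and a random segment, that depends on neither the rule nor the profile.*

*Let $\hat f\in\mathcal L_{\rm rot}$, and let $g:\mathbb R^k\to\mathbb R$ be $C^1$ on $Q_k$ and satisfy*
$$\mathbb E\big(g(x_{S_j})-g((Ux)_{S_j})\big)^2\le\varepsilon\qquad(x\sim P_X,\ j\le d).\tag{11}$$
*Then $\mathrm{mse}_j(\theta)\ge c_\eta\,\varepsilon^2\inf_\theta|\partial g|^2$ for all $(j,\theta)\in\mathcal E$.*

*Proof.* **Step 1 (test points).** Independently of everything so far, draw a uniform interval for each coordinate $a_j$ and a uniform value for each unmoved coordinate. Call this collection $\Theta$. It determines independent random segments $\Theta_1,\dots,\Theta_d$.

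Given $\Theta$, draw $m=C_0d$ independent points $x^{(i)}$, where $C_0$ is a large absolute integer. Their unmoved coordinates take the prescribed values. Each coordinate $a_j$ is uniform on its interval, and the other moved coordinates are uniform on $Q_1$, all independently.

Each $x^{(i)}$ is marginally uniform on $Q_D$. Given only $\Theta_j=\theta$, it is uniform on $\{x:x_{S_j}\in\theta\}$. Put $w^{(i)}=Ux^{(i)}$ and
$$T=(\Theta,UX,w^{(1)},\dots,w^{(m)}).$$

**Step 2 (information).** Given $(\Theta,Z)$, the moved coordinates of $w^{(i)}$ have joint entropy $d\log\varepsilon$. By (7) and (8), $\mathbb E(w_a^{(i)}-x_a^{(i)})^2\le\varepsilon^2/24$. Thus $w^{(i)}_{a_j}$ has mean squared distance at most $\varepsilon^2$ from the midpoint of its interval. The other moved coordinates have second moment $1/12$.

The Gaussian bound on entropy gives $I(Z;w^{(i)}\mid\Theta)\le2d\log(2\pi e)$. By conditional independence and (9), $I(Z;T)\le Kd^2$, where $K$ does not depend on $\varepsilon_0$.

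Let $\iota_j(\theta)=I(\zeta_j;T\mid\Theta_j=\theta)$. Since $\Theta_j$ is a function of $T$ and is independent of $\zeta_j$, we have $\mathbb E\iota_j(\Theta_j)=I(\zeta_j;T)$. By (4), the average of $\iota_j(\theta)$ over $(j,\theta)$ is at most $Kd$.

**Step 3 (the set $\mathcal E$).** Since $x_a=\langle Ue_a,Ux\rangle$, equation (8) gives
$$w^{(i)}_{a_j}-x^{(i)}_{a_j}=\frac\varepsilon{\sqrt2}\langle\zeta_j,v_i\rangle-r_{ij},\qquad v_i:=E_2^\top w^{(i)},\tag{12}$$
where $r_{ij}=\langle(U-I-\varepsilon A)e_{a_j},w^{(i)}\rangle$. By (7) and (8), $\mathbb Er_{ij}^2\le\varepsilon^4$. Let $\mathcal E$ consist of the pairs satisfying
$$\iota_j(\theta)\le2Kd/\eta,\qquad\mathbb E[r_{1j}^2\mid\Theta_j=\theta]\le2\varepsilon^4/\eta.$$
By Markov's inequality it has probability at least $1-\eta$. Fix $(j,\theta)\in\mathcal E$ and condition on $\Theta_j=\theta$ from now on.

Given $(Z,T)$, the labels are Gaussian with means $g((x_i)_{S_j})$. Compare them with Gaussians having the $T$-measurable means $g((Ux_i)_{S_j})$. By (11), $I(Z;y\mid T)\le n\varepsilon/(2\sigma^2)\le Cd$. Hence
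$$I(\zeta_j;T,y,\omega)\le K_\eta d.\tag{13}$$

**Step 4 (predictions determine the row).** We may assume $\lambda:=\inf_\theta|\partial g|>0$. Compute the predictions $\hat f(w^{(i)};UX,y,\omega)$. By equivariance, each estimates $f_j(x^{(i)})$ with mean squared error $\mathrm{mse}_j(\theta)$.

The profile is strictly monotone on $\theta$. Project each prediction onto $g(\theta)$ and invert $g$. This gives estimates $\hat x_i$ of $x^{(i)}_{a_j}$ with mean squared error at most $\mathrm{mse}_j(\theta)/\lambda^2$. Let $\hat\zeta$ be the least-squares coefficient of $w^{(i)}_{a_j}-\hat x_i$ on $\varepsilon v_i/\sqrt2$. It is a function of $(T,y,\omega)$.

With probability at least $1-4\varepsilon\ge0.9$ we have $\|U-I\|\le1/2$. Condition on such a $Z$ and on $\Theta$. For a unit vector $z$, the restriction of $U^\top E_2z$ to the coordinates $\{b_l,b_l':l\le d\}$ has norm at least $1/2$. By (A1),
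$$\mathbb P(|\langle z,v_i\rangle|\le1/24)\le1/4 .$$
If $C_0$ is large, (A2) shows that with probability at least $0.9$, every unit $z$ has $|\langle z,v_i\rangle|>1/24$ for at least half of the indices. On this event $m^{-1}\sum_iv_iv_i^\top\succeq I/1152$.

Apply Markov's inequality at level $1/4$ to the average squared error in the regression (12). With probability at least $1/2$,
$$\|\hat\zeta-\zeta_j\|^2\le C\Big(\frac{\mathrm{mse}_j(\theta)}{\lambda^2\varepsilon^2}+\frac{\varepsilon^2}\eta\Big).$$
By Lemma D.2 and (13), the right side is at least $e^{-4K_\eta}/49$. Choose $\varepsilon_\eta$ so that its second term is at most half of this. ∎

### D.3 The nonparametric term

Split $Q_k$ into $\prod_a\lceil2^{l/s_a}\rceil$ congruent boxes. Put a rescaled smooth bump of height $\pm c2^{-l}$ in each. Every sign pattern is $c$ times a level-$l$ block, so it lies in $\mathcal G$ for small $c$.

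Flipping one sign changes the function by order $2^{-2l-l/\bar s}$ in squared $L^2$ norm. Choose $2^{2l+l/\bar s}\asymp n$. Assouad's lemma gives the classical bound $\sup_fR\ge cn^{-\alpha}$ for all rules and all admissible designs.

This settles the cases of Theorem 5.2 outside (6). If $D<k+3$, then $\psi(t)\le C\log(en)/n\le Cn^{-\alpha}$. If $n>D^2$, then $\psi(t)\le\psi(n^{-1/2})$. This is $O(n^{-\alpha})$ when $\gamma\ge1$, because $\alpha<1$. It is also $O(n^{-\alpha})$ when $p\ge2$. Indeed, then $\alpha\le2\gamma/(2\gamma+1)$, which is at most $\gamma$ for $\gamma\ge1/2$ and is less than $1/2$ otherwise.

It remains to prove $\sup_fR\ge c\psi(\varepsilon)$ under (6). Choose $a_*$ with $s_{a_*}=s_{\min}$.

### D.4 The case $\gamma\ge1/2$

**Step 1 (a periodic profile).** We construct a smooth 1-periodic $g$, all of whose translates lie in $\mathcal G$, such that
$$\varepsilon\|\partial^2g\|_2\le\tfrac12\|\partial g\|_2,\qquad c\,\psi(\varepsilon)\le\varepsilon^2\|\partial g\|_2^2\le\varepsilon/c_+.\tag{14}$$
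Let $M_a=\lceil2^{l/s_a}\rceil$, and fix a nonzero smooth $\phi$ supported in $(-\frac12,\frac12)$. On $Q_k$ define
$$u_l(v)=\begin{cases}2^{-l}\sin(2\pi M_{a_*}v_{a_*}),&p\ge2,\\ 2^{-l+l/(p\bar s)}\prod_a\phi(M_av_a),&p<2,\end{cases}$$
and extend periodically. Every translate of $u_l$ is a level-$l$ block. With $\nu_l=2^{l/s_{\min}}$, scaling gives
$$\|\partial u_l\|_2\asymp\nu_l^{1-\gamma},\qquad\|\partial^2u_l\|_2\asymp\nu_l^{2-\gamma}.$$

Let $L$ be the largest integer with $\nu_L\le c_1/\varepsilon$. Take $c_1$ small and then $\varepsilon_0$ small, so that $1\le L\asymp\log(e/\varepsilon)$. For a small constant $c_2$, choose:

- $g=c_2u_0$ if $\gamma>1$, or if $\gamma=1$ and $q\le2$;
- $g=c_2u_L$ if $1/2\le\gamma<1$;
- $g=c_2L^{-1/q}\sum_{l=1}^L\pm u_l$ if $\gamma=1$ and $q>2$.

In the first two cases (14) follows from the scaling relations. Its last inequality uses $\gamma\ge1/2$.

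In the third case, averaging over signs provides a choice with $\|\sum\pm\partial u_l\|_2^2\ge\sum\|\partial u_l\|_2^2\ge cL$. For every choice, $\|\sum\pm\partial u_l\|_2\le CL$ and $\varepsilon\|\sum\pm\partial^2u_l\|_2\le Cc_1$. So (14) holds again. Lemma B.2 gives membership in all three cases.

**Step 2 (condition (11)).** Let $x$ be uniform, $w=Ux$ and $a=a_j$. The vectors $x_{S_j}$ and $w_{S_j}$ differ only in coordinate $a$, by at most
$$\rho=\tfrac12|U_{aa}-1|+\Big|\sum_{b\ne a}U_{ab}x_b\Big|.$$
This variable is independent of $x_{S_j}$, and $\mathbb E\rho^2\le\varepsilon^2/4$. By Cauchy–Schwarz,
$$|g(w_{S_j})-g(x_{S_j})|^2\le\rho\int_{-\rho}^\rho|\partial g(x_{S_j}+ue_{a_*})|^2du .$$
By periodicity, the expectation of the right side is $2\mathbb E\rho^2\|\partial g\|_2^2$. Passing to $P_X$ costs a factor $c_+$. Thus (14) gives (11) for every translate of $g$.

**Step 3 (average over translates).** Let $g_\tau=g(\cdot+\tau)$ with $\tau$ uniform on $Q_k$. For a fixed segment $\theta$ with midpoint $v$,
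$$\inf_\theta|\partial g_\tau|\ge|\partial g(v+\tau)|-\int_{-\varepsilon/2}^{\varepsilon/2}|\partial^2g(v+\tau+ue_{a_*})|\,du .$$
Minkowski's inequality and (14) give $\mathbb E_\tau\inf_\theta|\partial g_\tau|^2\ge\frac14\|\partial g\|_2^2$.

Use Proposition D.3 with $\eta=1/2$. The set $\mathcal E$ does not depend on $\tau$, so (10) yields
$$\sup_{f\in\mathcal F}R(\hat f,f)\ge\mathbb E_{j,\tau}R\big(\hat f,g_\tau(x_{S_j})\big)\ge c\,\varepsilon^2\|\partial g\|_2^2\ge c\,\psi(\varepsilon).$$

### D.5 The case $\gamma<1/2$

For $p\le2$ we have $\gamma\ge\bar s-1/p+1/2>1/2$. Hence here $p>2$ and $\gamma=s_{\min}$. Fix $\kappa\in(0,\frac12]$ with $(1+\kappa)\gamma<\frac12$, and put
$$\delta=\varepsilon^{1+\kappa},\qquad H^2=c_1\varepsilon\log(1/\varepsilon),\qquad g(v)=H\cos(v_{a_*}/\delta).$$
This is $O(H\delta^{-\gamma})$ times a block at a level with $2^{l/s_{\min}}\asymp1/\delta$. So $g\in\mathcal G$ for small $c_1$.

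**Step 1 (information).** Draw $m=\lceil C_1d\log(1/\varepsilon)\rceil$ independent uniform test points. Let $T$ consist of their rotations $w^{(i)}$ and of $UX$. Lemma D.1 and (9) give $I(Z;T)\le Cd^2+3mD\varepsilon\le Kd^2$. By (4), some $j$ has $I(\zeta_j;T)\le Kd$.

Use the target $f=g(x_{S_j})$. Comparing the labels with pure noise shows that they add at most $nH^2/(2\sigma^2)$ nats. For small $c_1$,
$$I(\zeta_j;T,y,\omega)\le Kd+\tfrac\kappa4d\log(1/\varepsilon).\tag{15}$$

**Step 2 (candidate rows).** Write $a=a_j$. Let $\mathcal N$ be an $\varepsilon$-net of the ball of radius 10 in $\mathbb R^d$, with $|\mathcal N|\le(21/\varepsilon)^d$. For $z\in\mathcal N$ put
$$F_z(w)=H\cos\big(\langle e_a-\varepsilon E_2z/\sqrt2,\,w\rangle/\delta\big).$$
Thus $F_z(Ux)=H\cos(\langle u_z,x\rangle/\delta)$, where $u_z=U^\top(e_a-\varepsilon E_2z/\sqrt2)$.

With probability at least $0.98$, we have $\|\zeta_j\|\le10$ and $\|A^2e_a\|\le20$. Condition on such a $Z$. By (7) and (8),
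$$\Big|\,\|u_z-e_a\|-\frac\varepsilon{\sqrt2}\|z-\zeta_j\|\,\Big|\le10\varepsilon^2 .\tag{16}$$
The net point $z^*$ nearest to $\zeta_j$ therefore satisfies $\mathbb E_x(F_{z^*}(Ux)-f(x))^2\le CH^2\varepsilon^{2-2\kappa}$.

Now suppose $\|z-\zeta_j\|\ge2\varepsilon^\kappa$. For small $\varepsilon_0$, (16) gives $\delta\le\|u_z-e_a\|\le\frac12$. Let
$$\varphi(v)=\mathbb E\cos\langle v,x\rangle=\prod_b\frac{\sin(v_b/2)}{v_b/2}.$$
Then $|\varphi(v)|\le2/|v_a|$ and $|\varphi(v)|\le\exp(-c\min\{1,\|v\|^2\})$. Expanding the square,
$$\frac{\mathbb E_x(F_z(Ux)-f(x))^2}{H^2}=1+\tfrac12\varphi\Big(\frac{2u_z}\delta\Big)+\tfrac12\varphi\Big(\frac{2e_a}\delta\Big)-\varphi\Big(\frac{u_z+e_a}\delta\Big)-\varphi\Big(\frac{u_z-e_a}\delta\Big).$$
For small $\varepsilon_0$ this is at least $1-e^{-c}-3\delta\ge2c_2$, with $c_2>0$ absolute. Take $C_1$ large. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all these $z$ have empirical squared error at least $c_2H^2$ on the test points.

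**Step 3 (decoding).** Let $\hat\zeta\in\mathcal N$ minimise the empirical distance between $F_z(w^{(i)})$ and the predictions $\hat f(w^{(i)};UX,y,\omega)$. The empirical distance from $F_{\hat\zeta}$ to the target is at most twice that of the predictions plus that of $F_{z^*}$.

Suppose $R(\hat f,f)\le c_3H^2$. Equivariance and Markov's inequality bound this sum by $CH(\sqrt{c_3}+\varepsilon^{1-\kappa})$, outside two further events of probability $0.1$ each. For small $c_3$ and $\varepsilon_0$ the bound is below $\sqrt{c_2}H$. Hence $\|\hat\zeta-\zeta_j\|\le2\varepsilon^\kappa$ with probability at least $1/2$.

Lemma D.2 and (15) now require $2\varepsilon^\kappa\ge e^{-2K}\varepsilon^{\kappa/2}/7$, which is false for small $\varepsilon_0$. Thus $R(\hat f,f)>c_3H^2\ge c\psi(\varepsilon)$. This completes the proof of Theorem 5.2. ∎

## E Proof of Theorem 5.3

Permutation matrices fix $\mathbf 1$ and preserve the uniform design. For a given $g$, the risk of an equivariant rule is therefore the same for every support. It suffices to bound its average over disjoint supports.

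**Part (a).** Choose $a_*$ and a box in $Q_k$, of volume $4\eta>0$, on which $|\partial g|\ge\lambda>0$. Extend $g$ to $\mathbb R^k$ with the same Lipschitz constant. The left side of (11) is at most $\operatorname{Lip}(g)^2\varepsilon^2/24$.

For $\varepsilon_0$ small in terms of $g$, condition (11) holds and a random segment lies in the box with probability at least $2\eta$. Proposition D.3 and (10) give $R(\hat f,f)\ge\eta c_\eta\lambda^2\varepsilon^2$.

**Part (b).** For $n\ge D/2$ the bound is trivial if $C\ge2$. Assume $n<D/2$ and condition on the training inputs. Let $E$ be an $\ell\times D$ matrix whose rows are an orthonormal basis of the span of $\mathbf 1,x_1,\dots,x_n$. Then $\ell\le n+1<D$. For the test point put
$$Y=(Ex,\|x\|^2).$$
Two points with the same $Y$ are related by an orthogonal map fixing $\mathbf 1$ and every training input. By equivariance, the law of the prediction depends on $x$ only through $Y$. The conditional risk is therefore at least
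$$\operatorname{Var}f-\operatorname{Var}\mathbb E[f\mid Y].\tag{17}$$

By Cauchy–Binet, some $\ell$ columns of $E$ have squared determinant at least $\binom D\ell^{-1}$. Add one more index to obtain a set $B$. Let $\nu$ be a unit vector spanning the kernel of $E_B$. The map $x_B\mapsto(E_Bx_B,\|x_B\|^2)$ is at most two-to-one, and the modulus of its Jacobian is
$$2|\langle\nu,x_B\rangle|\det(E_BE_B^\top)^{1/2}\ge2|\langle\nu,x_B\rangle|\binom D\ell^{-1/2}.$$
By (A1), $\mathbb E\log|\langle\nu,x_B\rangle|\ge-3$. Given $x_{B^c}$, the vector $Y$ is a translate of the image of $x_B$ under this map. Changing variables gives
$$\mathsf h(Y\mid x_{B^c})\ge-3-\tfrac12\log\binom D\ell .$$

On the other hand, $Ex$ has covariance $I/12$ and $\|x\|^2\in[0,D/4]$. Hence $\mathsf h(Y)\le\frac\ell2\log\frac{2\pi e}{12}+\log\frac D4$, and
$$I(x_{B^c};Y)\le Cn\log(eD/n).$$

Take $d=\lfloor D/k\rfloor$ disjoint supports. At most $n+2$ of them meet $B$. For each of the others, Pinsker's inequality gives
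$$\operatorname{Var}\mathbb E[g(x_{S_j})\mid Y]\le2\|g\|_\infty^2\,I(x_{S_j};Y).$$
By (4), these informations sum to at most $I(x_{B^c};Y)$. Therefore
$$\frac1d\sum_{j\le d}\operatorname{Var}\mathbb E[g(x_{S_j})\mid Y]\le C\|g\|_\infty^2\,\frac{kn}D\log\frac{eD}n .$$
Substituting in (17) and averaging over the training inputs proves the claim. ∎
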